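# EXACT CONVEX QUADRATIC PROGRAMMING IN POLYNOMIAL TIME BY MAJORITY VOTE

Claude

*Autonomous unpublished manuscript*

A SHORT proof is given that convex quadratic programs with integer data can be solved exactly in time polynomial in their binary length. The algorithm rounds no numbers and does not presuppose an algorithm for linear programming.

We study the problem

$$f(x)=\tfrac12(x,Cx)+(d,x)\to\min,\qquad x\in X=\{x\in R^n\mid Ax\leqslant b\}. \tag{1}$$

Here $A$ has $m$ rows, $C$ is symmetric and positive semidefinite, and all the entries of $A,b,C,d$ are integers. Let $L$ be the length of these data in binary notation. (The length used in [1] does not count zero entries. It is polynomially equivalent to ours once unused variables and constraints $0\leqslant0$ are deleted.)

To solve (1) exactly is

a) to decide whether $X$ is empty;

b) if it is not, to decide whether $f$ is bounded below on $X$;

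c) if $f$ is bounded below, to produce a rational minimum point, and the minimum value as an irreducible fraction.

We prove the theorem of Kozlov, Tarasov and Khachiyan [1]: *a deterministic Turing machine can carry out* a), b) *and* c) *in time polynomial in $L$.*

The proof in [1] combines Khachiyan's linear programming algorithm [2], the ellipsoid method in finite precision, bisection and continued fractions. Later proofs use interior-point methods [3, 4]. A short recent analysis of such a method is in [5], where initialization and exact recovery need separate treatment and the full algorithm calls on linear programming. One can also approximate (1) by a linear program [6]. Each of these routes needs a method of exponentially high accuracy, control of its rounding errors, and a passage from an approximate point to an exact one.

The proof below computes no approximate solution. The Kuhn–Tucker conditions have $N=2n+m$ pairs of complementary variables. For each pair, $8N+1$ exact steps of an explicit iteration vote on which of the two variables may have its upper bound halved. The iterates are then discarded, and only the bounds, which are powers of two, are kept.

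Halving bounds until a variable must vanish is Chubanov's idea for linear systems [7]; the version of Végh and Zambelli [8] is the closest to ours. The iteration is van Bokhoven's modulus method (see [9], Section 9.2), altered in one coordinate. Inequality (4) is Minty's [10], and steps are counted by the fall of a squared distance, as in the relaxation method [11]. Reciprocal scaling of complementary variables is familiar from [3]. For linear programs it is combined in [12] with coordinatewise bounds obtained by the ellipsoid method. What appears to be new is the vote (Lemma 1) and its use to carry the halving scheme over to quadratic problems.

**1.** Apart from elementary linear algebra we use three classical facts.

*The Kuhn–Tucker theorem* (see [13]). A point $x\in X$ solves (1) if and only if there is a $\lambda\geqslant0$ with $Cx+d+A^T\lambda=0$ and $(\lambda,b-Ax)=0$.

*The Frank–Wolfe theorem* [14]. A quadratic function that is bounded below on a non-empty polyhedron attains its minimum there.

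*Gaussian elimination* [15]. In polynomial time one can solve a rational system of linear equations or find it inconsistent, and hence also invert a non-singular rational matrix.

We write the Kuhn–Tucker conditions in the usual complementarity form

$$w=Mz+q,\qquad z\geqslant0,\quad w\geqslant0,\qquad z_jw_j=0,\quad j=1,\dots,N, \tag{2}$$

by putting $x=x^+-x^-$ and

$$z=\begin{pmatrix}x^+\\x^-\\\lambda\end{pmatrix},\qquad M=\begin{pmatrix}C&-C&A^T\\-C&C&-A^T\\-A&A&0\end{pmatrix},\qquad q=\begin{pmatrix}d\\-d\\b\end{pmatrix}.$$

The three blocks of $Mz+q$ are $g$, $-g$ and $b-Ax$, where $g=Cx+d+A^T\lambda$. Thus $w\geqslant0$ says that $g=0$ and $x\in X$, and complementarity then says that $(\lambda,b-Ax)=0$. Since every $x$ is a difference of non-negative vectors, we have the following.

*Assertion 1*

With these $M$ and $q$, system (2) is solvable if and only if $f$ attains a minimum on $X$. For any solution, $x=x^+-x^-$ is a minimum point.

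We call a square matrix $M$, symmetric or not, *monotone* if $(z,Mz)\geqslant0$ for all $z$. Our matrix is monotone, because

$$(z,Mz)=(x,Cx)\qquad\text{for all } z\in R^N. \tag{3}$$

For arbitrary integer $M$ and $q$, let $h$ be the least integer with

$$2^h\geqslant\prod_i\Big(1+|q_i|+\sum_j|m_{ij}|\Big).$$

Then $h\leqslant1+\sum\log_2(1+|a|)$, the sum being over the entries $a$ of $M$ and $q$. Every minor of the matrix $(I,-M,q)$, where $I$ is the identity, has modulus at most $2^h$.

*Assertion 2*

If $M$ and $q$ are integer and (2) is solvable, then it has a solution whose non-zero coordinates all lie in $[2^{-h},2^h]$.

*Proof.* Take a solution $(w,z)$ with the fewest non-zero coordinates. The corresponding columns of $(I,-M)$ are linearly independent. Otherwise we could move along a dependence among them until the first of these coordinates vanished, and (2) would still hold, since zero coordinates stay zero. By Cramer's rule each non-zero coordinate is therefore, up to sign, a ratio of two non-zero minors of the integer matrix $(I,-M,q)$. ∎

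**2.** We come to the vote. The norm is Euclidean. In Lemmas 1 and 2 the time is measured against the binary length of $M$ and $q$, and the bound on it holds whether or not (2) is solvable.

*Lemma 1*

Given a rational monotone matrix $M$, a rational vector $q$ and an index $i$, one can select in polynomial time one of the inequalities

$$z_i\leqslant\tfrac12,\qquad w_i\leqslant\tfrac12$$

so that it holds for every solution of (2) whose coordinates are all at most 1.

*Proof.* The matrix $I+M$ is non-singular, since $(z,(I+M)z)\geqslant\|z\|^2$. Hence each $p\in R^N$ can be written in exactly one way as $p=z+w$ with $w=Mz+q$. Define

$$T(p)=z-w=2(I+M)^{-1}(p-q)-p.$$

This affine map does not increase distances: if $p'=z'+w'$ is a second point, then

$$\|p-p'\|^2-\|T(p)-T(p')\|^2=4(z-z',w-w')=4(z-z',M(z-z'))\geqslant0. \tag{4}$$

Define also a map $S$ by

$$S(t)_i=\max\{|t_i|,\tfrac12\},\qquad S(t)_j=|t_j|\quad\text{for } j\ne i.$$

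It does not increase the distance between two points in any coordinate. Starting from $p^0=0$, compute

$$t^k=T(p^k),\qquad p^{k+1}=S(t^k),\qquad k=0,1,\dots,8N. \tag{5}$$

*If a majority of the $8N+1$ numbers $t_i^k$ are positive, select $w_i\leqslant\frac12$. Otherwise select $z_i\leqslant\frac12$.*

To justify this rule, let $(z^*,w^*)$ be a solution with coordinates at most 1. Put $p^*=z^*+w^*$ and $t^*=z^*-w^*=T(p^*)$. By complementarity, $p_j^*=|t_j^*|\leqslant1$ for all $j$. If $p_i^*\leqslant\frac12$, either selection is correct. So suppose that $\beta=p_i^*>\frac12$. Then $S(t^*)=p^*$, and by (4)

$$\|p^{k+1}-p^*\|^2\leqslant\|t^k-t^*\|^2\leqslant\|p^k-p^*\|^2. \tag{6}$$

Call step $k$ *wrong* if $t_i^kt_i^*\leqslant0$. At a wrong step, with $\alpha=|t_i^k|$, we have $|t_i^k-t_i^*|=\alpha+\beta$, whereas

$$|p_i^{k+1}-p_i^*|\leqslant\big(\max\{\alpha,\tfrac12\}-\tfrac12\big)+\big(\beta-\tfrac12\big)\leqslant\alpha+\beta-\tfrac12.$$

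Thus $S$ shortens the distance in coordinate $i$ by at least $\frac12$, and so lowers its square by at least $\frac14$.

By (6), the quantity $\|p^k-p^*\|^2$ therefore never increases, and it falls by at least $\frac14$ at each wrong step. Initially it is at most $N$, so at most $4N$ steps are wrong. Hence a majority of the $t_i^k$ are non-zero and have the sign of $t_i^*$. If $t_i^*>0$, we select $w_i\leqslant\frac12$, and indeed $w_i^*=0$. If $t_i^*<0$, we select $z_i\leqslant\frac12$, and indeed $z_i^*=0$.

It remains to bound the lengths of the numbers. Gaussian elimination gives the coefficients of $T$, with a common denominator $\delta$ of polynomial length. By induction, the coordinates of $t^k$ and $p^{k+1}$ are integer multiples of $1/(2\delta^{k+1})$. By (4) with $p'=0$,

$$\|t^k\|\leqslant\|p^{k+1}\|\leqslant\|t^k\|+\tfrac12\leqslant\|p^k\|+\|T(0)\|+\tfrac12.$$

Since $k\leqslant8N$, all the numbers in (5) have polynomial length. ∎

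**3.** Repeated voting finds a vanishing variable in every complementary pair.

*Lemma 2*

Given an integer monotone matrix $M$ and an integer vector $q$, one can find in polynomial time a set $J\subseteq\{1,\dots,N\}$ with the following property. If (2) is solvable, then one of its solutions satisfies the linear equations

$$w=Mz+q,\qquad z_j=0\quad\text{for } j\in J,\qquad w_j=0\quad\text{for } j\notin J. \tag{7}$$

*Proof.* If (2) is solvable, fix a solution $(z^*,w^*)$ as in Assertion 2; it is used only in the analysis. We start with $u_j=v_j=2^h$ and proceed in rounds, so that after $r$ rounds

$$z_j^*\leqslant u_j,\qquad w_j^*\leqslant v_j,\qquad u_jv_j=2^{2h-r},\qquad j=1,\dots,N. \tag{8}$$

To perform a round, put $U=\operatorname{diag}(u)$ and $V=\operatorname{diag}(v)$. The substitution $z=Uz'$, $w=Vw'$ turns (2) into a system of the same form, with

$$M'=V^{-1}MU=2^{r-2h}\,UMU,\qquad q'=V^{-1}q.$$

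The second expression for $M'$ shows that it is monotone. By (8), the image of $(z^*,w^*)$ has coordinates at most 1. Apply Lemma 1 to this one system for each $i=1,\dots,N$. Then halve $u_i$ wherever $z_i'\leqslant\frac12$ was selected, and halve $v_i$ wherever $w_i'\leqslant\frac12$ was selected. This gives (8) with $r+1$ in place of $r$.

Stop after $4h+1$ rounds and put $J=\{j\mid u_j\leqslant v_j\}$. Now $u_jv_j<2^{-2h}$, so the smaller of $u_j,v_j$ is less than $2^{-h}$. The coordinate of $(z^*,w^*)$ that it bounds must be zero, by Assertion 2. This is (7).

Throughout, $u_j$ and $v_j$ are powers of two with exponents between $-3h-1$ and $h$. Hence each of the $N(4h+1)$ applications of Lemma 1 has an input of polynomial length. ∎

**4.** When $C=I$, the equations (7) alone determine $x$. This yields an algorithm for linear inequalities.

*Lemma 3*

Given an integer system $Ax\leqslant b$, one can find a rational solution, or establish that there is no solution, in polynomial time.

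*Proof.* Form $M$ and $q$ as in Section 1 with $C=I$, $d=0$, and find $J$ by Lemma 2.

Suppose that $X\neq\varnothing$. Then $\frac12\|x\|^2$ attains a minimum on $X$. By Assertion 1 and Lemma 2, some solution $(z^*,w^*)$ of (2) satisfies (7), and the corresponding point $x^*$ lies in $X$. Let $(z,w)$ be any solution of (7), non-negative or not, and let $x$ be the corresponding point. For each $j$, either $z_j=z_j^*=0$ or $w_j=w_j^*=0$. Consequently, by (3),

$$0=(z-z^*,w-w^*)=(z-z^*,M(z-z^*))=\|x-x^*\|^2,$$

and so $x=x^*\in X$.

It is therefore enough to solve (7) by Gaussian elimination and test whether the resulting $x$ satisfies $Ax\leqslant b$. If (7) is inconsistent or the test fails, then $X$ is empty. ∎

**5.** We can now solve (1). Lemma 3 settles a). If $X\ne\varnothing$, form $M$ and $q$ from the given $A,b,C,d$ and find $J$ by Lemma 2. Then apply Lemma 3 to the linear system

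$$\text{equations (7)},\qquad z\geqslant0,\qquad w\geqslant0, \tag{9}$$

writing each equation as two inequalities. Every solution of (9) solves (2). Conversely, if (2) is solvable then so is (9), by Lemma 2.

If (9) is inconsistent, then $f$ attains no minimum on $X$ by Assertion 1, and so it is unbounded below by the Frank–Wolfe theorem. Otherwise we obtain a rational solution of (2), and $x=x^+-x^-$ is a minimum point. We evaluate $f(x)$ and reduce the fraction by Euclid's algorithm. This settles b) and c). Every step takes time polynomial in $L$, which proves the theorem. ∎

Altogether Lemma 2 is used at most three times, each time with dimension $O(n+m)$ and $h=O(L)$. A round in dimension $N$ needs one matrix inversion and $N(8N+1)$ evaluations of $T$ and $S$, so these three uses take $O((n+m)^4L)$ arithmetic operations and comparisons. The operands have polynomial length but may be longer than the $O(L)$-digit numbers of [1], and no gain in speed is claimed.
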